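# Certifying the Jarzynski estimator without a range of work

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rigorous confidence bounds for the Jarzynski estimator require the least work that an experiment can produce. This number is rarely known, and it does not exist even for Hookean springs. We show that it can be replaced by a qualitative property of the molecule: its tension is a convex function of its extension. For an overdamped chain of such strain-stiffening springs pulled at any constant speed, the cumulative distribution function of the work is log-concave. This gives finite-sample confidence bounds computed from forward work samples alone. To leading exponential order, they close on the free energy difference at the sample size that the estimator itself needs. For one stiffening molecule held by Hookean springs, the work is distributed as a convex function of a Gaussian variable. The exact Gaussian lower confidence limit, capped at the smallest observed work, then remains valid for every sample size $N\ge2$, however far the experiment is from equilibrium. If the molecule is allowed to yield, no finite lower bound is possible.

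## I. INTRODUCTION

Single-molecule force spectroscopy stretches a molecule repeatedly and records the work $W$ done in each pull. The Jarzynski equality [1],

$$e^{-\beta\Delta F}=\langle e^{-\beta W}\rangle ,\tag{1}$$

converts these measurements into an equilibrium free energy difference $\Delta F$, with $\beta=1/k_BT$. From $N$ independent pulls one forms the estimator

$$\Delta\hat F_N:=-\frac1\beta\ln\Big[\frac1N\sum_{i=1}^Ne^{-\beta W_i}\Big].\tag{2}$$

Rare pulls with unusually low work dominate Eq. (1), and a sample that misses them overestimates $\Delta F$. The difficult half of an error bar is therefore the lower bound.

In [2,3], the bias of Eq. (2) is analyzed for Gaussian work and for parametric tails. The studies [4,5] show that the number of pulls needed is exponential in the work dissipated by the reverse process. Rajaganapathy, Hua, and Salapaka [6] give finite-sample confidence bounds for work confined to a known range $[W_{\min},W_{\max}]$. They propose to take this range from instrument limits or to estimate it from the data. Sharper intervals for bounded means have appeared since [7,8], as have intervals for unbounded means with a known moment bound [9] and for steady-state currents with known dynamical constants [10]. For exactly Gaussian work, Land's confidence limit [11] is available.

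Each of these guarantees rests on (1) a parametric form for the work distribution, or (2) a number that controls its unobserved tail and must be supplied in advance. The spring-mass model that stands in for a molecule in [6] has unbounded work, as its authors note. With an unknown nonlinear molecule in place of one spring, the work is not Gaussian either. We ask whether the forward pulls on such a system can certify their own estimate, and how many extra pulls a certificate costs.

We show that they can if the springs stiffen under extension. The resulting bounds (1) use no range, force law, stiffness, or friction coefficient, (2) hold at every pulling speed, (3) cost no extra pulls to leading exponential order, and (4) for a single nonlinear spring, are finite from two pulls onward.

The use of shape constraints to extrapolate tails is classical in reliability theory [12]. In [13], confidence bounds on moment generating functions are obtained from an assumed log-concavity. Our contributions are to derive the shape of the work distribution from the driven dynamics, to extend the exact Gaussian limit to a nonparametric class, and to determine the number of samples needed.

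Section II establishes the shape of the work distribution. Section III derives two confidence bounds and combines them. Section IV determines their performance and limits, and Sec. V discusses the results.

## II. THE WORK DONE ON A STIFFENING CHAIN

From here on, energies are measured in units of $k_BT$. Consider $K\ge1$ beads at positions $x_1,\dots,x_K$ on a line, between a wall $x_0=0$ and a handle $x_{K+1}=\lambda(t)$. For $j=1,\dots,K+1$, spring $j$ has extension $r_j=x_j-x_{j-1}$, energy $V_j(r_j)$, and tension $f_j=V_j'$. The total energy is $H=\sum_jV_j(r_j)$.

The chain starts in equilibrium, and the handle moves from $\lambda(0)=L_0$ to $\lambda(\tau)=L_1>L_0$. The dynamics and the work are

$$dx_i=\mu_i[f_{i+1}(r_{i+1})-f_i(r_i)]\,dt+\sqrt{2\mu_i}\,dB_i,\qquad W=\int_0^\tau f_{K+1}(r_{K+1})\,\dot\lambda\,dt,\tag{3}$$

with mobilities $\mu_i>0$ and independent Brownian motions $B_i$. The case $K=1$ is an overdamped, nonlinear version of the spring-mass system of [6].

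*Assumption 1.* (a) Each $f_j$ is strictly increasing, convex, and continuously differentiable on $(-\infty,l_j)$, where $l_j\le\infty$.

(b) As $r\to l_j$, $f_j\to\infty$ and $f_j'/f_j^2\to0$.

(c) The protocol is continuously differentiable, with $\dot\lambda\ge0$ and $L_1<\sum_jl_j$.

*Note.* Part (a) is the stiffening hypothesis, and part (b) only keeps the model well posed. Both hold for Hookean springs and for the worm-like chain law $f(r)\propto\frac14(1-r/l)^{-2}-\frac14+r/l$ [14]. The springs may all be different.

We describe the shape of a distribution through van Zwet's convex ordering [15].

*Definition 1: Shape classes.* Let $U$ be uniform on $(0,1)$ and let $G$ be standard normal. The class $\mathcal E$ consists of the distributions of $g(\ln U)$, with $g$ convex and nondecreasing on $(-\infty,0)$. The class $\mathcal G$ consists of the distributions of $h(G)$, with $h$ convex and nondecreasing on $\mathbb R$.

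Let $\Phi$ be the cumulative distribution function (CDF) of $W$, and let $\mathcal N$ be that of $G$. Then $g(t)=\Phi^{-1}(e^t)$ and $h(z)=\Phi^{-1}(\mathcal N(z))$, where $\Phi^{-1}$ is the quantile function. Membership in $\mathcal E$ means that $\ln\Phi$ is concave. Since $\ln\mathcal N$ is concave, $\mathcal G\subset\mathcal E$. Both classes are closed under convergence in distribution, because quantile functions then converge on a dense set and convexity passes to the limit.

*Theorem 1: Prékopa and Ehrhard inequalities* [16,17]. Let $A,B\subset\mathbb R^d$ be convex, $\alpha\in(0,1)$, and $C=(1-\alpha)A+\alpha B$.

(a) If $P$ has a log-concave density, then $P(C)\ge P(A)^{1-\alpha}P(B)^\alpha$.

(b) If $P$ is standard Gaussian, $P(A)\ge\mathcal N(a)$, and $P(B)\ge\mathcal N(b)$, then $P(C)\ge\mathcal N((1-\alpha)a+\alpha b)$.

Applied to sublevel sets, these inequalities show that a convex function of a log-concave random vector has a distribution in $\mathcal E$, and that a convex function of a Gaussian vector has a distribution in $\mathcal G$.

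The drift in Eq. (3) is a difference of convex functions, so the positions are in general neither convex nor concave in the noise. We show that the time integrals of the tensions are convex.

*Theorem 2.* Let Assumption 1 hold.

(a) If $\dot\lambda$ is nonincreasing, and in particular if it is constant, the distribution of $W$ belongs to $\mathcal E$.

(b) If springs $2,\dots,K+1$ are Hookean, the distribution of $W$ belongs to $\mathcal G$, with no further condition on $\dot\lambda$.

*Proof.* We first reduce to Lipschitz tensions. Below, $C$ denotes constants.

Each $V_j$ has an affine minorant and grows at least quadratically to the right. Since $\sum_jr_j=\lambda$, this gives $H\ge|x|^2/C-C$. For finite $l_j$, Assumption 1(b) gives $1/f_j=o(l_j-r)$, so $V_j$ diverges at $l_j$.

The constraint $L_0\le\sum_jr_j\le L_1<\sum_jl_j$ forces $\min_jf_j\le C$ and $\max_jf_j\ge-C$. As $\partial_iH=f_i-f_{i+1}$, it follows that $|f_j|\le C(1+|\nabla H|)$ for every $j$. By Assumption 1(b), the Itô drift of $H$,

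$$\dot\lambda f_{K+1}-\sum_i\mu_i\big[(\partial_iH)^2-f_i'-f_{i+1}'\big],$$

is therefore bounded above. Hence $H$ stays bounded on $[0,\tau]$ along almost every path.

Now continue each $f_j$ along its tangent beyond a cutoff that tends to $l_j$. The initial distributions converge in total variation, by dominated convergence, and the paths agree until a cutoff is reached. Thus the work converges in distribution. Since the classes are closed, we may assume that $l_j=\infty$ and $0\le f_j'\le C$.

The Euler scheme with step $\epsilon=\tau/M$ is

$$x_i^{n+1}=x_i^n+\epsilon\mu_i[f_{i+1}(r_{i+1}^n)-f_i(r_i^n)]+\sqrt{2\mu_i\epsilon}\,\xi_i^n,\qquad W^\epsilon=\epsilon\sum_{n=0}^{M-1}v_nf_{K+1}(r_{K+1}^n).\tag{4}$$

Here the $\xi_i^n$ are independent standard normals and $v_n=[\lambda((n+1)\epsilon)-\lambda(n\epsilon)]/\epsilon$. For Lipschitz tensions, $W^\epsilon\to W$ in distribution. It suffices to treat $W^\epsilon$ when $2\epsilon C\max_i\mu_i\le1$.

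(a) The vector $\omega=(x^0,\xi)$ has a log-concave density, because $H$ is convex in $x$. Define the impulses $I_j^n:=\epsilon\sum_{p<n}f_j(r_j^p)$, and set $\mu_0=\mu_{K+1}=0$. Summing Eq. (4) over time shows that $x_i^n-\mu_i(I_{i+1}^n-I_i^n)$ is affine in $\omega$. Consequently,

$$I_j^{n+1}=I_j^n+\epsilon f_j\big(a_j^n+\mu_jI_{j+1}^n-(\mu_j+\mu_{j-1})I_j^n+\mu_{j-1}I_{j-1}^n\big),\tag{5}$$

where each $a_j^n$ is affine in $\omega$.

The right side of Eq. (5) is jointly convex in $(a_j^n,I^n)$. It is nondecreasing in $I_{j\pm1}^n$, and also in $I_j^n$ by the choice of $\epsilon$. Starting from $I^0=0$, induction shows that every $I_j^n$ is convex in $\omega$. With $v_M:=0$, summation by parts gives

$$W^\epsilon=\sum_{n=1}^M(v_{n-1}-v_n)\,I_{K+1}^n .$$

All coefficients are nonnegative. Thus $W^\epsilon$ is convex in $\omega$, and Theorem 1(a) applies.

(b) We generate the initial state from Gaussian noise as well. Start the chain at a fixed point and hold the handle at $L_0$ for a time $t_0$ before pulling. The Hookean springs make $H$ uniformly convex in $x$, so two solutions driven by the same noise approach each other exponentially fast. The work therefore converges in distribution to $W$ as $t_0\to\infty$. It suffices to treat Eq. (4), including the waiting period, with deterministic $x^0$ and $v_n\ge0$.

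The only nonlinear term in the update is now $-\epsilon\mu_1f_1(x_1^n)$. Each $x_i^{n+1}$ is thus jointly concave in $(x^n,\xi^n)$ and nondecreasing in every coordinate of $x^n$. By induction, every $x_i^n$ is concave in $\xi$. The work $W^\epsilon$ is affine in the $x_K^n$ with nonpositive coefficients, so it is convex in $\xi$. Theorem 1(b) applies. ■

The induction is a discrete form of the known fact that cooperative systems with convex drift preserve convexity [18]. The passage to impulses resembles the passage from the porous medium equation to its dual [19].

Let $w_R$ be the work dissipated in the reverse protocol. By the Crooks relation [20], its distribution is given by

$$\langle\varphi(w_R)\rangle=\langle e^{-(W-\Delta F)}\varphi(\Delta F-W)\rangle.\tag{6}$$

We use $w_R$ only in the analysis. No reverse measurements enter the bounds.

*Corollary 1.* In the setting of Theorem 2(b), at every pulling speed,

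$$\langle w_R\rangle\le\langle W\rangle-\Delta F\le\tfrac12\operatorname{Var}(W).$$

*Proof.* Write $W=h(G)$. Chen [21, Theorem 2] shows that $\ln\langle e^{-(W-\langle W\rangle)}\rangle\le\frac12\operatorname{Var}(W)$ for every convex, square-integrable $h$. This is the second inequality.

By [21, Theorem 1], $\Lambda(s):=s^{-1}\ln\langle e^{sh(G)}\rangle$ is convex when $h$ is convex and all exponential moments are finite. Continuing $h$ linearly beyond a large argument and using dominated convergence gives convexity on $s<0$ without the moment condition. Hence $\Lambda'(-1)\le\Lambda(0^-)-\Lambda(-1)$. Here $\Lambda(-1)=\Delta F$, $\Lambda'(-1)=\langle w_R\rangle$ by Eq. (6), and $\Lambda(0^-)\le\langle W\rangle$ by Jensen's inequality. ■

Stretching thus dissipates at least as much as releasing, and the fluctuation-dissipation estimate $\langle W\rangle-\frac12\operatorname{Var}(W)$ never exceeds $\Delta F$. Both inequalities are equalities when all the springs are Hookean.

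## III. CONFIDENCE BOUNDS

Let $W_1,\dots,W_N$ be independent copies of $W$, with $N\ge2$ and ordered values $W_{(1)}\le\dots\le W_{(N)}$. Fix $\delta\in(0,1)$. We assume that $\Delta F$, given by Eq. (1), is finite.

### A. Via the lowest work values

One proposal in [6] is to use $W_{(1)}$ in place of $W_{\min}$ in the following inequality.

*Theorem 3: Empirical Bernstein inequality* [22]. Consider $n$ independent, identically distributed variables in $[0,R]$, with empirical standard deviation $\bar\sigma$ (divisor $n$). With probability at least $1-\delta$, their empirical mean differs from the true mean by at most

$$\Psi:=\bar\sigma\sqrt{\frac{2\ln(3/\delta)}{n}}+\frac{3R\ln(3/\delta)}{n}.$$

In the class $\mathcal E$, the proposal becomes rigorous once a term for the unobserved tail is added. The term uses Hill's statistic [23]. A related tail index serves as a diagnostic in importance sampling [24].

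*Lemma 1.* Let the distribution of $W$ belong to $\mathcal E$. Set $R:=e^{-W_{(1)}}$. Let $\bar Y$ and $\Psi$ be the empirical mean and the radius in Theorem 3, computed from the $N-1$ values $e^{-W_{(2)}},\dots,e^{-W_{(N)}}$. Fix $1\le m<N$, let $\gamma$ be the lower $\delta$-quantile of the gamma distribution with shape $m$ and scale 1, and define

$$\hat s:=\frac1\gamma\sum_{i=1}^m\big(W_{(m+1)}-W_{(i)}\big),\qquad\Theta:=\frac{R\ln(1/\delta)}{N(1-\hat s)}.$$

Then, with probability at least $1-3\delta$,

$$\mathcal L_a:=-\ln(\bar Y+\Psi+\Theta)\le\Delta F\le-\ln(\bar Y-\Psi)=:\mathcal U_a.$$

Here $\mathcal L_a:=-\infty$ if $\hat s\ge1$, and $\mathcal U_a:=\infty$ if $\bar Y\le\Psi$.

*Proof.* Write $W_i=g(\ln U_i)$, and set $t_i:=\ln U_{(i)}$. Given $U_{(1)}$ and its index, the other $U_i$ are independent and uniform on $(U_{(1)},1)$. Their weights $e^{-W_i}$ lie in $[0,R]$. Let $\nu$ be their conditional mean. Since $g$ is nondecreasing,

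$$\nu\le e^{-\Delta F}\le\nu+\int_{-\infty}^{t_1}e^{t-g(t)}dt.\tag{7}$$

Let $s$ be the right derivative of $g$ at $t_1$. Convexity gives $g(t)\ge W_{(1)}+s(t-t_1)$. If $s<1$, the integral in Eq. (7) is therefore at most $U_{(1)}R/(1-s)$.

The variables $-\ln U_i$ are standard exponentials, so the normalized spacings $i(t_{i+1}-t_i)$ are independent standard exponentials. Thus $\Gamma:=\sum_{i=1}^mi(t_{i+1}-t_i)$ is gamma distributed with shape $m$. By convexity again,

$$\gamma\hat s=\sum_{i=1}^mi\,[g(t_{i+1})-g(t_i)]\ge s\,\Gamma.\tag{8}$$

Each of the events $\Gamma\ge\gamma$, $U_{(1)}\le\ln(1/\delta)/N$, and $|\bar Y-\nu|\le\Psi$ has probability at least $1-\delta$. For the last event, apply Theorem 3 conditionally. On their intersection $s\le\hat s$, and Eq. (7) gives both bounds. ■

*Remark.* Any valid confidence interval for a mean in $[0,R]$ may replace $\bar Y\pm\Psi$, including the sharper interval of [7,8]. The class $\mathcal E$ also contains the truncated normal and gamma distributions.

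### B. Via mean and variance

The lower bound in Lemma 1 is finite only when $\hat s<1$, which takes many pulls when the dissipation is large. In the class $\mathcal G$, two pulls give a finite bound.

For nonzero $y\in\mathbb R^N$ with Euclidean norm $|y|$, define

$$c(y):=\frac{\sum_iy_i}{\sqrt N\,|y|},\qquad\pi(c,\kappa):=\frac{\int_c^1e^{\kappa x}(1-x^2)^{(N-3)/2}dx}{\int_{-1}^1e^{\kappa x}(1-x^2)^{(N-3)/2}dx}.$$

The function $\pi$ is nonincreasing in $c$. It is nondecreasing in $\kappa\in\mathbb R$, since exponential tilting moves mass to the right. For a trial value $\theta$, set $y_i=W_i-\theta$ and

$$p(\theta):=\pi\big(c(y),\tfrac12\sqrt N|y|\big).$$

This is Land's exact one-sided $p$-value [11] for the hypothesis $\Delta F=\theta$ when the work is Gaussian.

*Lemma 2.* Let the distribution of $W$ belong to $\mathcal G$. Define

$$\mathcal L_b:=\inf\big(\{\theta<W_{(1)}:p(\theta)>\delta\}\cup\{W_{(1)}\}\big).$$

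Then $\mathcal L_b$ is finite and $P(\mathcal L_b\le\Delta F)\ge1-\delta$. The same holds for the closed-form bound

$$\mathcal L_b':=\min\Big[W_{(1)},\ \bar W-\frac{\sigma_+^2}{2}-\frac{\zeta\sigma_+}{\sqrt N}\Big],\qquad\sigma_+^2:=\frac1\chi\sum_i(W_i-\bar W)^2.\tag{9}$$

Here $\bar W$ is the sample mean, $\zeta=\mathcal N^{-1}(1-\delta/2)$, and $\chi$ is the lower $\delta/2$-quantile of the chi-squared distribution with $N-1$ degrees of freedom.

*Proof.* As $\theta\to-\infty$, we have $\kappa:=\frac12\sqrt N|y|\to\infty$ and $\kappa[1-c(y)]\to0$. Substituting $t=\kappa(1-x)$ in $\pi$ shows that $p(\theta)\to0$. Hence $\mathcal L_b$ is finite.

Write $W_i=h(G_i)$. The case of constant $h$ is trivial. Otherwise $h$ takes values on both sides of $\Delta F$, so $h(z)=\Delta F$ for some $z$, with right derivative $s>0$ there. The tangent inequality and Eq. (1) give

$$1=\langle e^{-[h(G)-h(z)]}\rangle\le\langle e^{-s(G-z)}\rangle=e^{sz+s^2/2},\qquad\text{so}\qquad s\ge-2z.\tag{10}$$

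Set $X_i:=G_i-z$ and $y_i:=W_i-\Delta F$. Neither bound can fail unless $W_{(1)}>\Delta F$, so we work on that event. There all $X_i>0$, and $y_i=\rho_iX_i$, where by convexity $\rho_i\ge s$ is a nondecreasing function of $X_i$. Chebyshev's sum inequality with weights $X_i$, and the Cauchy-Schwarz inequality, give respectively

$$\sum X_i^2\rho_i\sum X_i\ge\sum X_i\rho_i\sum X_i^2,\qquad\sum X_i^2\rho_i^2\sum X_i^2\ge\Big(\sum X_i^2\rho_i\Big)^2.$$

Together they yield $c(y)\le c(X)$, a special case of a classical comparison [25]. By Eq. (10), we also have $|y|\ge s|X|\ge-2z|X|$. Therefore

$$p(\Delta F)\ge\pi\big(c(X),-z\sqrt N|X|\big).\tag{11}$$

On the whole probability space, $X$ has density proportional to $\exp[-|X|^2/2-z\sqrt N|X|c(X)]$. Given $|X|$, the variable $c(X)$ thus has the continuous tail function $\pi(\cdot,-z\sqrt N|X|)$. The right side of Eq. (11) is therefore uniform on $(0,1)$. The event $\mathcal L_b>\Delta F$ requires both $W_{(1)}>\Delta F$ and $p(\Delta F)\le\delta$, so its probability is at most $\delta$.

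For Eq. (9), let $S(y)^2:=\sum_i(y_i-\bar y)^2$ and $\sigma:=S(y)/S(X)$. On the event $W_{(1)}>\Delta F$, convexity gives $|y_i-y_j|\ge s|X_i-X_j|$, so $\sigma\ge s\ge-2z$. The inequality $c(y)\le c(X)$ is equivalent to $\bar y\le\sigma\bar X$. Hence

$$\bar W-\Delta F\le\sigma(\bar G-z)\le\sigma\bar G+\sigma^2/2.$$

With probability at least $1-\delta$, both $S(X)^2\ge\chi$ and $\sqrt N\bar G\le\zeta$. The former gives $\sigma\le\sigma_+$, and the claim follows. ■

### C. Combined bounds

Markov's inequality applied to Eq. (1) gives the standard upper bound $\Delta F\le\Delta\hat F_N+\ln(1/\delta)$ with probability at least $1-\delta$. Set

$$\mathcal U:=\min[\mathcal U_a,\ \Delta\hat F_N+\ln(1/\delta)].$$

*Theorem 4.* Let Assumption 1 hold.

(a) If $\dot\lambda$ is nonincreasing, then $\mathcal L_a\le\Delta F\le\mathcal U$ with probability at least $1-4\delta$.

(b) If springs $2,\dots,K+1$ are Hookean, then $\max[\mathcal L_a,\mathcal L_b]\le\Delta F\le\mathcal U$ with probability at least $1-5\delta$. Both endpoints are finite for every $N\ge2$.

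*Proof.* Theorem 2 supplies the hypothesis of Lemma 1 in both cases, and that of Lemma 2 in case (b). Add the failure probabilities. ■

Subtracting $\Delta\hat F_N$ from the endpoints bounds the error of the Jarzynski estimator with the same confidence.

## IV. PERFORMANCE AND LIMITS

### A. The number of samples

When $w_R$ is large and concentrated about its mean, the estimator becomes accurate at $\ln N\approx\langle w_R\rangle$ [4,5]. We show that it becomes certifiable at the same point.

*Theorem 5.* Fix $\delta,\eta\in(0,1)$ and let $N\to\infty$. Let the work distribution belong to $\mathcal E$, and allow it to depend on $N$.

(a) Suppose that $P(w_R>(1-\eta)\ln N)\to0$, and take $m=\lceil(\ln N)^3\rceil$. Then $\mathcal L_a-\Delta F$ and $\mathcal U_a-\Delta F$ tend to zero in probability.

(b) Suppose that $P(w_R<(1+\eta)\ln N)\to0$. Then every upper bound $\mathcal U^*$ with confidence $1-\delta$ throughout $\mathcal E$ satisfies $\liminf P(\mathcal U^*>\Delta F+A)\ge1-\delta$ for every fixed $A$. The same is true with $\mathcal E$ replaced by $\mathcal G$ throughout.

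In particular, part (a) gives convergence for every fixed distribution in $\mathcal E$.

*Proof.* Shift the work so that $\Delta F=0$, and write $\ell=\ln N$.

(a) The function $q(t):=e^{t-g(t)}$ is a log-concave probability density on $(-\infty,0)$. By Eq. (6), $-g(t)$ has the distribution of $w_R$ when $t$ has density $q$. Set $a=(1-2\eta/3)\ell$ and $b=(1-\eta/3)\ell$. Splitting according to whether $-g(t)>(1-\eta)\ell$ gives

$$\alpha_N:=\int_{-\infty}^{-a}q\,dt\le P(w_R>(1-\eta)\ell)+N^{-\eta/3}\to0.$$

There is a point $t'\in[-b,-a]$ with $q(t')\le3\alpha_N/(\eta\ell)$, and a point $t''\in(-a,0)$ with $q(t'')\ge(1-\alpha_N)/\ell$. For large $N$, we have $q(t'')\ge e\,q(t')$, while $t''-t'\le\ell$. Concavity of $\ln q$ then gives

$$g'(t)\le1-\frac1\ell\quad\text{and}\quad q(t)\le\frac{3\alpha_N}{\eta\ell}\qquad\text{for all }t\le-b,\tag{12}$$

where $g'$ is the right derivative.

Since $\langle U_{(m+1)}\rangle=(m+1)/(N+1)=o(e^{-b})$, we have $t_{m+1}\le-b$ with probability tending to one. On this event, the identity in Eq. (8) and Eq. (12) give $\hat s\le(1-1/\ell)\Gamma/\gamma$. Also $\Gamma/\gamma=1+O_P(m^{-1/2})=1+O_P(\ell^{-3/2})$. Hence $1-\hat s\ge1/(2\ell)$ with probability tending to one.

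Next, $NU_{(1)}$ converges in distribution to a standard exponential, so

$$\frac RN=\frac{q(t_1)}{NU_{(1)}}=O_P(\alpha_N/\ell).$$

It follows that $\Theta=O_P(\alpha_N)\to0$.

Finally, $\nu=\big(1-\int_{-\infty}^{t_1}q\,dt\big)/(1-U_{(1)})\to1$ in probability. The conditional variance of $\bar Y$ is at most $R\nu/(N-1)$, so $\bar Y\to1$. Since $\bar\sigma^2\le R\bar Y$, we also get $\Psi\to0$.

(b) Let $W':=\max[W,-(1+\eta/2)\ell]$. Its distribution lies in the same class as that of $W$. By Markov's inequality, $P(W'\ne W)\le N^{-1-\eta/2}$, so samples of size $N$ from the two distributions coincide with probability tending to one. By Eq. (6),

$$\langle e^{-W'}\rangle=\big\langle\min[1,N^{1+\eta/2}e^{-w_R}]\big\rangle\le P(w_R<(1+\eta)\ell)+N^{-\eta/2}\to0.$$

The free energy difference of $W'$ thus tends to $+\infty$. On the samples of $W$, the bound $\mathcal U^*$ is at least this value with probability at least $1-\delta-o(1)$. ■

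Applying part (b) to the Markov bound, with arbitrary $\delta$, shows that the error of the estimator itself diverges in this regime.

### B. Comparison with earlier bounds

Consider any lower bound that is valid for all distributions on $[W_{\min},W_{\max}]$, such as those of [6–8]. Moving probability $\alpha/N$ to $W_{\min}$ changes the distribution of the sample by at most $\alpha$ in total variation. It also lowers the free energy difference to at most $W_{\min}+\ln(N/\alpha)$. The bound is therefore at most this value with probability at least $1-\delta-\alpha$.

Every such method thus needs at least of order $e^{\Delta F-W_{\min}}$ pulls to come close to $\Delta F$. The exponent $\Delta F-W_{\min}$ is an upper bound on all values of $w_R$, and it is infinite for Hookean springs. Theorem 5 replaces it by a typical value of $w_R$.

Now let the work be Gaussian with mean dissipation $D$, and hence variance $2D$. For $N\ge3$, Land's limit is the uniformly most accurate unbiased lower confidence limit, and it fails with probability exactly $\delta$ [11]. The bound $\mathcal L_b$ is the minimum of this limit and $W_{(1)}$, and

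$$P(W_{(1)}\le\Delta F)\le N\mathcal N(-\sqrt{D/2}).$$

For fixed $N$, the failure probability of $\mathcal L_b$ therefore tends to $\delta$ as $D\to\infty$, and the confidence level in Lemma 2 is sharp. Dropping the Gaussian assumption costs only the cap at $W_{(1)}$.

For $D\ge1$, and as long as $N\mathcal N(-\sqrt{D/2})$ is small, Eq. (9) lies within $O_P(D/\sqrt N)$ of $\Delta F$. For example, take $D=30\,k_BT$, $N=1000$, and $\delta=0.05$, with sample mean and variance equal to their true values. The second entry in Eq. (9) is then about $3.3\,k_BT$ below $\Delta F$. Convergence of the Jarzynski estimator would take roughly $e^{30}\approx10^{13}$ pulls. By Theorem 5(b), this exponential saving is possible for the lower bound only.

### C. Molecules that yield

Some hypothesis on the molecule is unavoidable, even when the instrument is known exactly. The following is a mechanical version of the Bahadur-Savage argument [26].

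*Theorem 6.* Let $K=1$ and $f_2(r)=kr$, and fix $k>0$, the mobility, the protocol, and $N$. Suppose that $\mathcal L(W_1,\dots,W_N)\le\Delta F$ with probability at least $1-\delta$ whenever $V_1$ is a harmonic potential plus a smooth function of compact support. Then $P(\mathcal L=-\infty)\ge1-\delta$ for harmonic $V_1$.

*Proof.* Let $Z_0$ be the initial partition function of the harmonic system, and fix $\alpha>0$. Add a smooth well supported in $[A,A+1]$, with its depth chosen to increase the initial partition function by $\alpha Z_0$. Since

$$H(x,L_0)-H(x,L_1)=k(L_1-L_0)\big[x-\tfrac12(L_0+L_1)\big],$$

the final partition function increases by at least $\alpha Z_0e^{k(L_1-L_0)[A-(L_0+L_1)/2]}$. The modified free energy difference thus tends to $-\infty$ as $A\to\infty$.

The initial states of the two systems can be coupled to agree with probability at least $1-\alpha$. With the same noise, their work values then agree unless the harmonic trajectory reaches $A$, an event whose probability tends to zero. Hence $P(\mathcal L=-\infty)\ge1-\delta-N\alpha$ for the harmonic system. Let $\alpha\to0$. ■

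In particular, a finite bound built on a range estimated from the data cannot keep its nominal confidence for all molecules.

## V. DISCUSSION

Forward pulls can certify the Jarzynski estimate when the molecule stiffens under extension. Convexity of the force law survives the driven dynamics and constrains the shape of the work distribution, so the observed work values control the unobserved ones. To leading exponential order, a two-sided certificate then needs no more pulls than the estimate. With a single nonlinear spring, the Gaussian analysis usually reserved for near-equilibrium experiments gives a valid lower bound at any speed.

The results concern one-dimensional overdamped chains. They cover elastic stretching but not unfolding or rupture, for which Theorem 6 shows that other prior information is required. The optimality in Theorem 5(b) refers to methods valid on an entire shape class. Lemma 2 can be conservative for strongly skewed work, and convergence for large $N$ comes from Lemma 1. We have not tested the bounds on experimental data.

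It remains open whether Corollary 1 holds for chains with several nonlinear springs, and how much inertia Theorem 2 can tolerate.

---

[1] C. Jarzynski, Phys. Rev. Lett. **78**, 2690 (1997); Phys. Rev. E **56**, 5018 (1997).

[2] J. Gore, F. Ritort, and C. Bustamante, Bias and error in estimates of equilibrium free-energy differences from nonequilibrium measurements, Proc. Natl. Acad. Sci. USA **100**, 12564 (2003).

[3] M. Palassini and F. Ritort, Improving free-energy estimates from unidirectional work measurements: Theory and experiment, Phys. Rev. Lett. **107**, 060601 (2011).

[4] C. Jarzynski, Rare events and the convergence of exponentially averaged work values, Phys. Rev. E **73**, 046105 (2006).

[5] S. Chatterjee and P. Diaconis, The sample size required in importance sampling, Ann. Appl. Probab. **28**, 1099 (2018).

[6] S. Rajaganapathy, C. Hua, and M. Salapaka, Quantifying errors in the Jarzynski estimator (2026), DOI: 10.1103/mkch-jb15.

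[7] N. Vlassis and P. S. Thomas, An exact distribution-free test for means of nonnegative random variables, preprint (2026).

[8] J. Ming, A. Ramdas, Y. Shen, R. Wang, and I. Waudby-Smith, A triply efficient finite-sample confidence interval for bounded means, arXiv:2607.18661.

[9] A. Ramdas and D. Martinez-Taboada, Gaussian-efficient nonasymptotic confidence sets for unbounded means, arXiv:2610.42058.

[10] R. Bebon and A. Godec, Thermodynamic concentration inequalities: Controlling uncertainty in finite-time and small-sample thermodynamic inference, arXiv:2609.04162.

[11] C. E. Land, Confidence intervals for linear functions of the normal mean and variance, Ann. Math. Stat. **42**, 1187 (1971).

[12] D. L. Hanson and L. H. Koopmans, Ann. Math. Stat. **35**, 1561 (1964); R. E. Barlow and F. Proschan, Ann. Math. Stat. **37**, 1593 (1966).

[13] L. Dümbgen, P. Kolesnyk, and R. A. Wilke, Bi-log-concave distribution functions, J. Stat. Plann. Inference **184**, 1 (2017).

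[14] J. F. Marko and E. D. Siggia, Stretching DNA, Macromolecules **28**, 8759 (1995).

[15] W. R. van Zwet, *Convex Transformations of Random Variables* (Mathematisch Centrum, Amsterdam, 1964).

[16] A. Prékopa, Logarithmic concave measures with application to stochastic programming, Acta Sci. Math. (Szeged) **32**, 301 (1971).

[17] A. Ehrhard, Symétrisation dans l'espace de Gauss, Math. Scand. **53**, 281 (1983).

[18] M. Keller-Ressel, E. Mayerhofer, and A. G. Smirnov, On convexity of solutions of ordinary differential equations, J. Math. Anal. Appl. **368**, 247 (2010).

[19] J. L. Vázquez, *The Porous Medium Equation: Mathematical Theory* (Oxford University Press, 2007).

[20] G. E. Crooks, Entropy production fluctuation theorem and the nonequilibrium work relation for free energy differences, Phys. Rev. E **60**, 2721 (1999).

[21] W.-K. Chen, A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses, arXiv:2311.08351.

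[22] J.-Y. Audibert, R. Munos, and C. Szepesvári, Tuning bandit algorithms in stochastic environments, in *Algorithmic Learning Theory* (Springer, 2007), pp. 150–165.

[23] B. M. Hill, A simple general approach to inference about the tail of a distribution, Ann. Stat. **3**, 1163 (1975).

[24] A. Vehtari, D. Simpson, A. Gelman, Y. Yao, and J. Gabry, Pareto smoothed importance sampling, J. Mach. Learn. Res. **25**(72), 1 (2024).

[25] A. W. Marshall, I. Olkin, and F. Proschan, Monotonicity of ratios of means and other applications of majorization, in *Inequalities*, edited by O. Shisha (Academic Press, 1967).

[26] R. R. Bahadur and L. J. Savage, The nonexistence of certain statistical procedures in nonparametric problems, Ann. Math. Stat. **27**, 1115 (1956).
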